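\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\xd}{x^\dagger}
\newcommand{\tol}{\mathit{tol}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\begin{document}

\title{When Is Flexible LSQR a Regularization Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flexible variants of LSQR and CGLS change the preconditioner in every iteration. They are used to regularize ill-posed problems, although the classical theory covers only a fixed preconditioner. We analyze Fast Flexible LSQR (FaFLSQR), or equivalently Flexible CGLS, in Hilbert spaces and in exact arithmetic. If the preconditioners have bounded $p$-variation for some $p<2$, then every finite run is a run of LSQR with one fixed preconditioner, spectrally equivalent to the first one uniformly in the operator, the data and the number of iterations. If the variation bound is uniform and the preconditioners depend continuously on the data, the discrepancy principle gives a convergent regularization method. It is order optimal under source conditions of order at most one that also hold, summably, for the changes of the preconditioner. The threshold is sharp, since for $p=2$ the iterates can diverge. We further construct a compact injective operator on $\ell^2$ for which the usual sparsity weights $\max\{|x_{k-1}|,\tol\}$ make FaFLSQR, Flexible CGLS and Flexible LSQR diverge exponentially on exact data, so that no stopping rule regularizes them. A summable bound on the growth of these weights restores the regularization property of FaFLSQR.
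\end{abstract}

\maketitle

\section{Introduction}
We consider the linear inverse problem
\begin{equation}\label{problem}
Ax\approx b,\qquad b=A\xd+e,\qquad \norm{e}\le\delta,
\end{equation}
where $A:X\to Y$ is a bounded operator between real Hilbert spaces, $\xd$ is the exact solution and $e$ is unknown noise. Matrices are included. We work in Hilbert spaces because the estimates should not deteriorate when a discretization is refined.

LSQR \cite{PS} and CGLS regularize \eqref{problem} by early stopping. The discrepancy principle fixes $\tau>1$ and stops at
\begin{equation}\label{DP}
k_*=\min\{k\ge0:\ \norm{b-Ax_k}\le\tau\delta\}.
\end{equation}
Nemirovskii \cite{Nem} showed that this choice is order optimal. It gives a \emph{regularization method}: as $\delta\to0$, the vectors $x_{k_*}$ converge to a solution of the noise-free problem; see \cite[Chapter 7]{EHN}. The proofs use the orthogonal residual polynomials of the iteration.

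To promote sparsity or nonnegativity, one lets the preconditioner $M_k$ depend on the iteration. This leads to Flexible CGLS (FCGLS) \cite{GW} and Flexible LSQR (FLSQR) \cite{CG}. Miku\v{s}ov\'a and Hn\v{e}tynkov\'a \cite{MH} introduced Fast Flexible LSQR (FaFLSQR), which saves one of the two long recurrences of FLSQR and is mathematically equivalent to FCGLS. Their experiments use the common weights
\begin{equation}\label{weights}
M_1=I,\qquad M_k^{-1}=\diag\big(\max\{|x_{k-1}|,\tol\}\big),\quad k>1.
\end{equation}

For these methods the residual is no longer a polynomial in a given operator, and we are not aware of a counterpart of Nemirovskii's theorem. The convergence theory of flexible conjugate gradients \cite{GY,Notay,KL} and of flexible GMRES \cite{GN} concerns nonsingular systems. The convergence result in \cite{GNS} concerns a modified method for a penalized problem in a fixed dimension. The bounds in \cite{BGR} compare sketched and minimal residuals over the same subspace. None of these results says whether an early stopped flexible iteration approximates $\xd$.

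\emph{Key contribution:}
We answer this question for FaFLSQR and FCGLS. The residual polynomials are replaced by oblique projections, which come from the triangular orthogonality property in \cite[Theorem 1]{MH}.
\begin{enumerate}
\item If the $M_k$ have bounded $p$-variation with $p<2$, the flexible iteration is LSQR with a fixed, uniformly equivalent preconditioner (Theorem \ref{ThmFixed}).
\item If this bound is uniform and the $M_k$ depend continuously on the data, then \eqref{DP} gives a regularization method (Theorem \ref{ThmReg}). It is order optimal when $\xd$ and the changes of $M_k$ satisfy a source condition of order at most one (Theorem \ref{ThmRate}).
\item For $p=2$ the regularization property fails, even for arbitrarily small variation (Theorem \ref{ThmTwo}).
\item It also fails for the weights \eqref{weights} on $\ell^2$, for FLSQR as well as for FaFLSQR and FCGLS (Theorem \ref{ThmWeights}). For the last two methods it is restored by limiting the growth of the weights (Corollary \ref{CorSafe}).
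\end{enumerate}

Section 2 recalls the algorithms and states the assumptions. Section 3 contains the positive results. Section 4 discusses FLSQR, the hybrid variant and the computational cost. The counterexamples are in section 5, followed by conclusions in section 6. Two lemmas are proved in the appendix. We assume exact arithmetic and $x_0=0$ throughout.

\section{Flexible preconditioning of CGLS and LSQR}
A preconditioner is a bounded self-adjoint operator $M$ on $X$ with $M\ge cI$ for some $c>0$. We write $\norm{x}_M^2=\ip{x}{Mx}$ and $v^*=\ip{v}{\cdot}$. By \cite[Theorem 3]{MH}, FaFLSQR and FCGLS are two implementations of Algorithm \ref{Alg}, up to the scaling of the basis vectors. We take this algorithm as the definition of both methods. For constant $M_k$ it is preconditioned LSQR.

\begin{algorithm}[ht]
\caption{FaFLSQR and FCGLS, mathematical form}\label{Alg}
\begin{algorithmic}[1]
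\STATE $x_0=0,\ r_0=b$
\FOR{$k=1,2,\ldots$, as long as $A^*r_{k-1}\ne0$,}
\STATE $v_k=A^*r_{k-1}/\norm{A^*r_{k-1}}_{M_k^{-1}},\quad z_k=M_k^{-1}v_k$
\STATE $x_k=\argmin\{\norm{b-Ax}:\ x\in\cZ_k\},\quad \cZ_k=\spn\{z_1,\dots,z_k\}$
\STATE $r_k=b-Ax_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $V_k=[v_1,\dots,v_k]$ and $Z_k=[z_1,\dots,z_k]$. Since $r_{k-1}\perp A\cZ_{k-1}$,
\begin{equation}\label{orth}
\ip{v_k}{z_i}=0\quad(i<k),\qquad \ip{v_k}{z_k}=1 .
\end{equation}
Thus $T_k=V_k^*Z_k$ is unit upper triangular, as in \cite[Theorem 1]{MH}. It follows that $Az_1,\dots,Az_k$ are linearly independent and that the residual norms decrease strictly. Moreover,
\begin{equation}\label{res}
\spn\{r_0,\dots,r_k\}=\R b+A\cZ_k,\qquad \ip{r_j}{r_k}=\norm{r_k}^2\quad(j\le k).
\end{equation}
FLSQR differs only in the choice of $v_k$. It takes a unit vector in $A^*(\R b+A\cZ_{k-1})$ orthogonal to $v_1,\dots,v_{k-1}$.

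Let $d(M,M')$ be the smallest $t\ge0$ with $\exp(-t)M\le M'\le \exp(t)M$. The \emph{$p$-variation} of the preconditioners is
\[
\Var_p=\sup_{k_0<k_1<\dots<k_m}\Big(\sum_{i=1}^m d(M_{k_{i-1}},M_{k_i})^p\Big)^{1/p}.
\]
It does not increase with $p$. We use two alternative assumptions.
\begin{itemize}
\item[(V)] $\Var_p\le W$ for some $1\le p<2$.
\item[(G)] $M_k\le(1+\epsilon_k)M_{k+1}$ and $M_k\le KM_1$ for all $k$, where $\epsilon_k\ge0$ and $\prod_k(1+\epsilon_k)\le G$.
\end{itemize}
The constants $W,G,K$ need not be small. Under either assumption the norms $\norm{\cdot}_{M_k}$ are uniformly equivalent.

\section{Regularization by Fast Flexible LSQR}\label{SecMain}
The substitution $x\mapsto M_1^{1/2}x$ preserves Algorithm \ref{Alg} and both assumptions. In this section we therefore normalize $M_1=I$.

\subsection{Oblique projections and the error}
Define
\[
P_k=Z_kT_k^{-1}V_k^*,\qquad Q_k=I-P_k,\qquad Q_0=I.
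\]
Then $Q_kx$ is the unique vector in $x+\cZ_k$ orthogonal to $v_1,\dots,v_k$. The next lemma is a version of the compact representation of products of elementary matrices \cite{SV}.

\begin{lemma}\label{LemProj}
We have $Q_k=(I-z_1v_1^*)\cdots(I-z_kv_k^*)$. The vectors $\hat z_j=Q_{j-1}z_j$ satisfy
\[
V_k^*[\hat z_1,\dots,\hat z_k]=I,\qquad P_j-P_{j-1}=\hat z_jv_j^*.
\]
Under \textup{(G)}, $\norm{Q_k}\le\sqrt{GK}$.
\end{lemma}
\begin{proof}
The vector $Q_{k-1}(I-z_kv_k^*)x$ lies in $x+\cZ_k$ and is orthogonal to $v_1,\dots,v_{k-1}$. It is also orthogonal to $v_k$, because $v_k^*Q_{k-1}=v_k^*$ by \eqref{orth}. Hence $Q_k=Q_{k-1}(I-z_kv_k^*)$, which gives the formulas for $Q_k$ and $P_j-P_{j-1}$. Further, $\ip{v_i}{\hat z_j}$ vanishes for $i<j$ and equals $\ip{v_i}{z_j}$ for $i\ge j$.

The factor $I-z_jv_j^*$ is an $M_j$-orthogonal projection. Under (G), passing from one norm to the next gives $\norm{Q_kx}^2\le G\norm{x}_{M_k}^2\le GK\norm{x}^2$.
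\end{proof}

\begin{remark}
A condition like \textup{(G)} is used for variable metric methods in \cite{CV}, with $M_k$ and $M_{k+1}$ interchanged. The order is reversed here because the newest projection acts first.
\end{remark}

The whole error, including the effect of noise, can be expressed by these projections.

\begin{lemma}\label{LemErr}
Let $b=Ax+e$ and $\norm{e}\le\delta<\norm{r_{k-1}}$. For arbitrary preconditioners,
\[
x_k-x=\sum_{j=0}^k\omega_jQ_jx,
\]
where the scalars $\omega_j$ satisfy
\[
\sum_{j=0}^l|\omega_j|\le\frac{\norm{r_k}+\delta}{\norm{r_l}-\delta}\quad(l<k),\qquad
\sum_{j=0}^k|\omega_j|\le\frac{\norm{r_{k-1}}+\delta}{\norm{r_{k-1}}-\delta}.
\]
\end{lemma}
\begin{proof}
For $r_j\ne0$ put $s_j=r_j/\norm{r_j}^2$, and let
\begin{equation}\label{st}
s_{-1}=0,\qquad t_j=s_j-s_{j-1},\qquad \eta_j=\ip{s_{j-1}}{e}.
\end{equation}
By \eqref{res}, $\ip{s_i}{s_j}=\norm{r_i}^{-2}$ for $0\le i\le j$. So the $t_j$ are mutually orthogonal and $\sum_{j\le l}\norm{t_j}^2=\norm{r_l}^{-2}$. The Cauchy--Schwarz and Bessel inequalities give, for $l<k$,
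\[
\nu_{l+1}:=\sum_{j=0}^l|\eta_{j+1}-\eta_j|=\sum_{j=0}^l|\ip{t_j}{e}|\le\frac{\delta}{\norm{r_l}}<1 .
\]
Put $\nu_0=0$ and $\phi_j=1/(1-\eta_j)$. Since $|\eta_j|\le\nu_j$, we have $|\phi_{j+1}-\phi_j|\le(1-\nu_{j+1})^{-1}-(1-\nu_j)^{-1}$. Therefore
\begin{equation}\label{phi}
\max_{j\le l+1}\phi_j\le\frac{\norm{r_l}}{\norm{r_l}-\delta},\qquad
\sum_{j=0}^l|\phi_{j+1}-\phi_j|\le\frac{\delta}{\norm{r_l}-\delta}.
\end{equation}

For $1\le j\le k$, \eqref{res} gives $\ip{A^*r_{j-1}}{x_k}=\norm{r_{j-1}}^2-\norm{r_k}^2$ and $\ip{A^*r_{j-1}}{x}=\norm{r_{j-1}}^2(1-\eta_j)$. Hence
\begin{equation}\label{filter}
\ip{v_j}{x_k}=a_j\phi_j\ip{v_j}{x},\qquad a_j=1-\norm{r_k}^2/\norm{r_{j-1}}^2 .
\end{equation}
By Lemma \ref{LemProj}, $x_k=P_kx_k=\sum_{j=1}^ka_j\phi_j(Q_{j-1}-Q_j)x$. Set $a_0=1$, $a_{k+1}=0$ and $\phi_{k+1}=\phi_k$. Summation by parts gives the representation with $\omega_j=a_{j+1}\phi_{j+1}-a_j\phi_j$. The $a_j$ decrease from $1$ to $0$, and $1-a_{l+1}\le\norm{r_k}/\norm{r_l}$ for $l<k$. Together with \eqref{phi} this proves both bounds.
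\end{proof}

\subsection{Equivalency with a fixed preconditioner}
On an interval of indices with small variation, the basis behaves almost as for a constant preconditioner, however long the interval is. Put
\[
\zeta_p=\sum_{m\ge1}m^{-1/p-1/2},\qquad \varepsilon_p=\frac1{40\,\zeta_p}.
\]
The series converges exactly when $p<2$.

\begin{lemma}\label{LemLocal}
Let $1\le p<2$, and let the $p$-variation on an interval of indices $J$ be at most $\varepsilon_p$. Let $M=M_{\min J}$, and let $V_J,Z_J$ consist of the columns with indices in $J$. Then $\norm{V_J^*Z_J-I}\le\frac16$, and for all $y$,
\[
\norm{V_Jy}_{M^{-1}}\le2\norm{y},\qquad \norm{Z_Jy}_M\le2\norm{y},\qquad \norm{(V_J-MZ_J)y}_{M^{-1}}\le\tfrac16\norm{y}.
\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

It is known that a run of flexible GMRES can be reproduced by some fixed nonsingular preconditioner; see \cite{CGLV}. In our setting this preconditioner can be chosen positive definite, with bounds that do not depend on the run.

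\begin{theorem}\label{ThmFixed}
The iterates $x_1,\dots,x_k$ of Algorithm \ref{Alg} are the iterates of LSQR with the fixed preconditioner
\[
\widehat M=V_kV_k^*+Q_k^*Q_k .
\]
Under \textup{(V)} there is $\Gamma\ge1$, depending only on $p$ and $W$, such that
\[
\Gamma^{-2}I\le\widehat M\le\Gamma^2I,\qquad \norm{V_k},\ \norm{Z_k},\ \norm{T_k^{-1}},\ \norm{Q_k}\le\Gamma .
\]
\end{theorem}
\begin{proof}
We have
\begin{equation}\label{split}
\norm{x}_{\widehat M}^2=\norm{V_k^*x}^2+\norm{Q_kx}^2,\qquad x=Z_kT_k^{-1}V_k^*x+Q_kx .
\end{equation}
So $\widehat M$ is a preconditioner. Lemma \ref{LemProj} gives $\widehat M\hat z_j=v_j$ for $j\le k$. Suppose that Algorithm \ref{Alg} with the constant preconditioner $\widehat M$ has produced $\cZ_{j-1}$. Its next direction is then a multiple of $\widehat M^{-1}v_j=\hat z_j\in z_j+\cZ_{j-1}$. By induction it produces the same subspaces and iterates.

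Assume (V). Split $\{1,\dots,k\}$ from the left into maximal intervals with $p$-variation at most $\varepsilon_p$. Each interval except the last, extended by the next index, has variation larger than $\varepsilon_p$. The number of intervals is therefore at most
\begin{equation}\label{N}
N=1+\lfloor(W/\varepsilon_p)^p\rfloor .
\end{equation}
Since $d(I,M_j)\le W$, Lemma \ref{LemLocal} gives $\norm{V_k},\norm{Z_k}\le2\exp(W/2)\sqrt N$. This also bounds $T_k$. Write $T_k=D+U$, where $D$ is the block diagonal part corresponding to the intervals. Then $\norm{D-I}\le\frac16$ and $(D^{-1}U)^N=0$. Hence
\[
T_k^{-1}=\sum_{i=0}^{N-1}(-D^{-1}U)^iD^{-1}
\]
is bounded in terms of $p$ and $W$, and so is $Q_k$. The bounds for $\widehat M$ follow from \eqref{split}.
\end{proof}

\subsection{Convergence under the discrepancy principle}
We now allow the preconditioners to depend on the noisy data. Under (G) we put $\Gamma=\sqrt{GK}$, so that $\norm{Q_k}\le\Gamma$ under both assumptions.

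\begin{theorem}\label{ThmReg}
Let $M_1=I$, and let each $M_k$ be a norm continuous function of $b,x_1,\dots,x_{k-1}$. Suppose that \textup{(V)} or \textup{(G)} holds with constants independent of $b$.
\begin{enumerate}
\item For exact data, the iterates terminate at, or converge to, a solution $x^\star$ of $Ax=A\xd$.
\item For $\delta>0$, the index $k_*$ in \eqref{DP} is finite and
\[
\norm{x_{k_*}-\xd}\le\frac{\tau+1}{\tau-1}\,\Gamma\,\norm{\xd}.
\]
\item As $\delta\to0$, $x_{k_*}\to x^\star$ uniformly over $\norm e\le\delta$.
\end{enumerate}
If $A$ is injective, then $x^\star=\xd$.
\end{theorem}
\begin{proof}
A line search along $z_k$ and the uniform equivalence of the norms give $\norm{r_{k-1}}^2-\norm{r_k}^2\ge c\norm{A^*r_{k-1}}^2$, with $c>0$ independent of $k$. So $A^*r_k$ vanishes at some step or tends to zero. Since
\[
\norm{r_k}^2=\ip{r_k}{b}\le\norm{A^*r_k}\norm{\xd}+\delta\norm{r_k},
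\]
the final or limiting residual norm is at most $\delta$. Thus $k_*$ is finite for $\delta>0$, and Lemma \ref{LemErr} proves (2).

Let $x$ be any solution of $Ax=A\xd$, let $1\le l\le k$, and let $\norm{r_{k-1}}>\tau\delta$. For $j\ge l$ the operator $Q_j$ vanishes on $\cZ_l$. Lemma \ref{LemErr} therefore gives
\begin{equation}\label{key}
\norm{x_k-x}\le\Gamma\,\frac{\norm{r_k}+\delta}{\norm{r_{l-1}}-\delta}\,\norm{x}+\Gamma\,\frac{\tau+1}{\tau-1}\,\dist(x,\cZ_l).
\end{equation}

Let $\delta=0$. If the run terminates, its last residual is zero. Otherwise $r_k\to0$, and the iterates are bounded by Lemma \ref{LemErr}. A weak cluster point $x^\star$ solves $Ax=A\xd$. It lies in the closure of $\bigcup_l\cZ_l$, because closed subspaces are weakly closed. Take $x=x^\star$ in \eqref{key}, and let first $k\to\infty$ and then $l\to\infty$. This proves (1).

If $A\xd=0$, then $k_*=0$ and (3) is trivial. Otherwise fix a step $l\ge1$ of the exact run, and denote its iterate by $x_l^0$. The first $l$ steps depend continuously on $b$ at $b=A\xd$, since $Az_1,\dots,Az_l$ are linearly independent. The exact residual at step $l-1$ is nonzero, so $k_*\ge l$ for small $\delta$. By \eqref{key},
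\[
\limsup_{\delta\to0}\ \sup_{\norm e\le\delta}\norm{x_{k_*}-x^\star}\le\Gamma\,\frac{\tau+1}{\tau-1}\,\norm{x_l^0-x^\star}.
\]
By (1), the right-hand side can be made arbitrarily small.
\end{proof}

The theorem applies to the weights \eqref{weights} after one modification.

\begin{corollary}\label{CorSafe}
Let $X=\ell^2$, $0<\tol\le1$, and let $\epsilon_k\ge0$ be summable. Put $M_k^{-1}=\diag(\beta_k)$, where $\beta_1=(1,1,\dots)$ and, entrywise,
\begin{equation}\label{safe}
\beta_{k+1}=\min\big\{\max\{|x_k|,\tol\},\ (1+\epsilon_k)\beta_k\big\}.
\end{equation}
Then FaFLSQR with the discrepancy principle is a regularization method for every bounded $A$.
\end{corollary}
\begin{proof}
The weights depend continuously on the iterates in the supremum norm. By induction $\beta_k\ge\tol$, so (G) holds with $K=1/\tol$.
\end{proof}

\subsection{Convergence rates}
Write $|A|=(A^*A)^{1/2}$. On the source set $\{|A|^\mu w:\norm w\le S\}$ the optimal order of the error is $S^{1/(1+\mu)}\delta^{\mu/(1+\mu)}$; see \cite[Chapter 3]{EHN}.

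\begin{theorem}\label{ThmRate}
Let $M_1=I$, let \textup{(V)} hold, and let $0<\mu\le1$. Suppose that
\[
\xd=|A|^\mu w,\qquad M_{j+1}-M_j=|A|^\mu R_j,\qquad \norm w+\norm{\xd}\sum_j\norm{R_j}\le S .
\]
Then
\[
\norm{x_{k_*}-\xd}\le C\,S^{\frac1{1+\mu}}\,\delta^{\frac\mu{1+\mu}},
\]
where $C$ depends only on $p$, $W$ and $\tau$.
\end{theorem}
\begin{proof}
Put $f_j=Q_j\xd$ and $\theta=\mu/(1+\mu)\le\frac12$. We first prove
\begin{equation}\label{claim}
\norm{f_l}\le CS^{1-\theta}(\norm{r_l}+\delta)^\theta,\qquad 0\le l\le k_* .
\end{equation}
We use the interpolation inequality $\norm{|A|^\mu f}\le\norm{Af}^\mu\norm f^{1-\mu}$. Applied to $\norm{\xd}^2=\ip{w}{|A|^\mu\xd}$, it gives \eqref{claim} for $l=0$. Let $l\ge1$, and split $\{1,\dots,l\}$ into at most $N$ intervals as in \eqref{N}.

\emph{An average with a small image.}
Let $\Pi_j$ be the orthogonal projection onto $\spn\{r_0,\dots,r_{j-1}\}$. Since $f_j\perp v_1,\dots,v_j$, we have $\Pi_jAf_j=0$. By \eqref{res}, the vector $Af_j+e=b-AP_j\xd$ lies in $\spn\{r_0,\dots,r_j\}$. In the notation \eqref{st}, its inner products with $s_j$ and $s_{j-1}$ are $1$ and $\eta_j$. Hence
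\[
Af_j=(1-\eta_j)\,t_j/\norm{t_j}^2-(I-\Pi_j)e,\qquad |\eta_j|<1,
\]
where the first term is absent if $r_j=0$.

If $r_l\ne0$, one of the intervals $J=\{i_0,\dots,i_1\}$ satisfies $\sum_{j=i_0-1}^{i_1}\norm{t_j}^2\ge\norm{r_l}^{-2}/N$. For $i_0-1\le j\le i_1$ take convex weights $\pi_j$ proportional to $\norm{t_j}^2$. If $r_l=0$, take the last interval and $\pi_l=1$. In both cases the orthogonality of the $t_j$ gives
\begin{equation}\label{avg}
\norm{A\bar f}\le2\sqrt N\norm{r_l}+\delta,\qquad \bar f=\sum_j\pi_jf_j .
\end{equation}

\emph{A smooth test vector.}
Put $M=M_{i_0}$. Write $\xd=Z_{i_1}y+h$ with $Mh\perp\cZ_{i_1}$, and let $g=Mh+V_{i_1}y$. Since $y=T_{i_1}^{-1}V_{i_1}^*Z_{i_1}y$, Theorem \ref{ThmFixed} gives $\norm h+\norm y\le C\norm{\xd}$. From $v_i=M_iz_i$,
\[
g=\xd+\sum_{j<i_0}(M_{j+1}-M_j)h+\sum_{j<i_1}(M_{j+1}-M_j)\sum_{i=j+1}^{i_1}y_iz_i .
\]
Thus $g=|A|^\mu w'$ with $\norm{w'}\le CS$.

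Fix $j$ with $i_0-1\le j\le i_1$. Let $y'$, $V'$, $Z'$ consist of the entries and columns with indices $j+1,\dots,i_1$. Then $f_j-h-Z'y'\in\cZ_j$. Using \eqref{orth} and $f_j\perp v_1,\dots,v_j$, we get
\[
\ip{g}{f_j}=\norm h_M^2+\ip{(V'-MZ')y'}{h}+\ip{V'y'}{Z'y'}\ge\tfrac12\big(\norm h_M^2+\norm{y'}^2\big),
\]
where the inequality follows from Lemma \ref{LemLocal}. Since $f_j=Q_j(h+Z'y')$, this gives $\norm{f_j}^2\le C\ip{g}{f_j}$.

Let $F^2=\sum_j\pi_j\norm{f_j}^2$, so that $\norm{\bar f}\le F$. Then
\[
F^2\le C\ip{g}{\bar f}\le CS\norm{A\bar f}^\mu F^{1-\mu}.
\]
Also $f_l=Q_lf_j$ for $j\le l$, so $\norm{f_l}\le\Gamma F$. With \eqref{avg}, this proves \eqref{claim}.

\emph{Summation.}
For $k_*=0$ the theorem is \eqref{claim}. Otherwise apply Lemma \ref{LemErr} with $k=k_*$. The indices $l$ with $2^m\tau\delta<\norm{r_l}\le2^{m+1}\tau\delta$, $m\ge0$, have total weight $\sum|\omega_l|\le2^{-m}\frac{\tau+1}{\tau-1}$. The remaining index $k_*$ has weight at most $\frac{\tau+1}{\tau-1}$. By \eqref{claim},
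\[
\norm{x_{k_*}-\xd}\le CS^{1-\theta}\delta^\theta\Big(1+\sum_{m\ge0}2^{-m(1-\theta)}\Big).\qedhere
\]
\end{proof}

\section{Comparison to other algorithms}

\subsection{Comparison to FLSQR}
The conclusion of Theorem \ref{ThmReg} can fail for FLSQR after a single change of a general preconditioner. Take $A=I$ on $\R^2$, $b=(1,0)^T$, and
\[
M_1^{-1}=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad M_k^{-1}=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad k\ge2 .
\]
FLSQR produces $v_1=(1,0)^T$, $v_2=(0,1)^T$ and $z_1=z_2=(1,1)^T$. It breaks down with residual norm $1/\sqrt2$, whereas FaFLSQR solves the system in two steps.

\subsection{Hybrid FaFLSQR}
The hybrid method in \cite{MH} adds a penalty $\lambda^2\norm{J_ky}^2$ to the projected problem for $x=Z_ky$. Since $\norm{T_ky}=\norm{Z_ky}_{\widehat M}$, the choice $J_k=T_k$ gives exactly classical hybrid LSQR with the preconditioner $\widehat M$. Under (V), this penalty is uniformly equivalent to $\lambda^2\norm{x}_{M_1}^2$.

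\subsection{Computational cost}
The safeguard \eqref{safe} needs no further products with $A$ or $A^*$. Under (V), the classical bounds on the number of LSQR iterations also carry over.

\begin{corollary}
Let $M_1=I$, let \textup{(V)} hold, and let $A$ be compact with singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $0\le l\le k$,
\[
\norm{r_k}\le\delta+\frac{\Gamma^2\sigma_{l+1}\norm{\xd}}{2(k-l)+1}.
\]
In particular, $\sigma_j=O(j^{-\alpha})$ implies $k_*=O(\delta^{-1/(1+\alpha)})$.
\end{corollary}
\begin{proof}
The singular values of $\widehat A=A\widehat M^{-1/2}$ satisfy $\hat\sigma_j\le\Gamma\sigma_j$, and $\norm{\widehat M^{1/2}\xd}\le\Gamma\norm{\xd}$. By Theorem \ref{ThmFixed}, $\norm{r_k}\le\norm{q(\widehat A\widehat A^*)b}$ for every polynomial $q$ of degree at most $k$ with $q(0)=1$. Take the product of the factors $1-t/\hat\sigma_j^2$ with $j\le l$, $\hat\sigma_j>0$, and of the polynomial $\psi$ of degree $k-l$ given by
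\[
\psi(\hat\sigma_{l+1}^2\sin^2\vartheta)=\frac{\sin m\vartheta}{m\sin\vartheta},\qquad m=2(k-l)+1 .
\]
If $\hat\sigma_{l+1}=0$, take $\psi=1$. On the spectrum of $\widehat A\widehat A^*$ we have $|q(t)|\le1$ and $\sqrt t\,|q(t)|\le\hat\sigma_{l+1}/m$. This proves the bound. For the last claim take $l=\lfloor k/2\rfloor$.
\end{proof}

\section{Counterexamples}
We first prescribe the basis vectors and the residual norms, and then construct the operator. For GMRES, constructions of this kind go back to \cite{GPS}. In this section $X=\ell^2$, the vectors $v_k,z_k$ are not normalized, and $\cZ_\infty$ is the closure of $\bigcup_k\cZ_k$.

\begin{lemma}\label{LemReal}
Let $z_k=M_k^{-1}v_k$, $k\ge1$, where $\norm{v_k}\le3$, $v_k\perp\cZ_{k-1}$ and $c_k=\ip{v_k}{\xd}>0$. Let
\[
0<\rho_k\le\rho_{k-1}/2,\qquad \rho_{k-1}\le2^{-k}c_k .
\]
Then there is a compact operator $A$ with the following properties.
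\begin{enumerate}
\item For $b=A\xd$, Algorithm \ref{Alg} produces multiples of $v_k,z_k$, the residual norms $\rho_k$, and the iterates
\begin{equation}\label{rec}
x_k=\frac{\rho_k^2}{\rho_{k-1}^2}\,x_{k-1}+\Big(1-\frac{\rho_k^2}{\rho_{k-1}^2}\Big)P_k\xd .
\end{equation}
\item $\ker A=\{v_1,v_2,\dots\}^\perp\cap(\cZ_\infty+\R\xd)$.
\item For every $\delta>0$ there is noise of norm $\delta$ that changes neither the subspaces nor the iterates.
\item If the $v_k$ are mutually orthogonal, FLSQR produces the same subspaces and iterates, with or without this noise.
\end{enumerate}
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

In the first two examples we verify the implication
\begin{equation}\label{star}
z\in\cZ_\infty,\quad z-\lambda\xd\perp v_k\ \text{ for all }k\qquad\Longrightarrow\qquad \lambda=0,\quad z=0 .
\end{equation}
It shows that $A$ is injective and that $\xd\notin\cZ_\infty$. By (3), no stopping rule then gives a regularization method. Moreover $\norm{x_k}\to\infty$, since a weak cluster point of the iterates would be a solution in $\cZ_\infty$.

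\subsection{Example 1: the threshold $p=2$}

\begin{theorem}\label{ThmTwo}
For every $W>0$ there are data independent preconditioners on $\ell^2$ with $\Var_2\le W$ and $\norm{M_k-I}\to0$, a compact injective operator $A$, and $\xd\in\ell^2$ with the following property. For exact data, FaFLSQR, FCGLS and FLSQR produce the same subspaces and iterates, and
\[
\norm{x_k}\to\infty,\qquad \inf_k\dist(\xd,\cZ_k)>0 .
\]
With these preconditioners, neither a stopping rule nor a regularization of the projected problem gives a regularization method.
\end{theorem}
\begin{proof}
Choose integers $m_n$ with $\log m_n\ge4^n$, and label an orthonormal basis as $w_n,e_{n,1},\dots,e_{n,m_n}$, $n\ge1$. Put
\[
h_{n,j}=m_n^{-1/2}\sum_{i=1}^{m_n}\log\frac{m_n}{|i-j|+1}\;e_{n,i}.
\]
Then $\norm{h_{n,j}}^2\le2\int_0^1\log^2t\,dt=4$. The $i$th logarithms in $h_{n,j}$ and $h_{n,j'}$ differ by at most $\log(1+|j-j'|/l)$, where $l=1+\min\{|i-j|,|i-j'|\}$. Each value of $l$ occurs at most four times, so
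\[
\norm{h_{n,j}-h_{n,j'}}^2\le\frac{4|j-j'|}{m_n}\int_0^\infty\log^2(1+1/t)\,dt\le\frac{14|j-j'|}{m_n}.
\]

Let $k$ run through the pairs $(n,j)$ in lexicographic order. With $\varepsilon=\min\{1/2,W/10\}$, define
\[
M_k^{-1}=I+\varepsilon2^{-n}(h_{n,j}w_n^*+w_nh_{n,j}^*)\ge\tfrac12I .
\]
The perturbations in block $n$, extended by zero to all other indices, have $2$-variation at most $\varepsilon2^{-n}\sqrt{14+4+4}$ in the operator norm. Sum over $n$ and use $d(M_i,M_k)\le2\norm{M_i^{-1}-M_k^{-1}}$. This gives $\Var_2\le10\varepsilon\le W$.

Now take
\[
v_k=e_{n,j},\qquad z_k=e_{n,j}+\frac{\varepsilon2^{-n}\log m_n}{\sqrt{m_n}}\,w_n,\qquad \xd=\sum_{n,j}\frac{2^{-n}}{\sqrt{m_n}}\,e_{n,j}.
\]
Lemma \ref{LemReal} applies. Every $z\in\cZ_\infty$ satisfies
\[
\ip{z}{w_n}=\frac{\varepsilon2^{-n}\log m_n}{\sqrt{m_n}}\sum_j\ip{z}{e_{n,j}}.
\]
Under the premise of \eqref{star}, this equals $\lambda\varepsilon4^{-n}\log m_n$. It must tend to zero, so $\lambda=0$ and then $z=0$.
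\end{proof}

\subsection{Example 2: the sparsity weights}
For the weights \eqref{weights}, the iteration has to generate the harmful preconditioners itself. In our construction, a weight that grows from $1$ to $\kappa$ amplifies a coefficient by about $\sqrt\kappa$. Three such steps give a factor of about $\kappa^{3/2}$, and the amplified coefficient raises three new weights.

\begin{theorem}\label{ThmWeights}
For every $\tol>0$ there are a compact injective operator $A$ on $\ell^2$ and a nonnegative vector $\xd$ with $\norm{\xd}_1\le2^{23}\tol$ such that the following holds. For exact data and the weights \eqref{weights}, FaFLSQR, FCGLS and FLSQR produce the same iterates, the residuals tend to zero, and
\[
\norm{x_k}_\infty\ge4^{\lfloor k/4\rfloor}\tol,\qquad k\ge4 .
\]
No stopping rule makes any of these iterations a regularization method for $A$.
\end{theorem}
\begin{proof}
Multiplying a preconditioner by a scalar does not change the iterates. After scaling $\xd$, we may thus assume $\tol=1$.

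\emph{Construction.}
Identify the step $k=4(n-1)+s+1$ with $(n,s)$, where $n\ge1$ and $0\le s\le3$. Each step has its own coordinate vector $e_k$. Each step $(n,s)$ with $s\le2$ has in addition a coordinate vector $a_{n,s}$ and a \emph{cell} of two more coordinate vectors. Let $h^+_{n,s}$ and $h^-_{n,s}$ be the normalized sum and difference of the two vectors in this cell. Put
\[
D(m)=(m,3)\quad(m\le3),\qquad D(m)=(m-3,0)\quad(m\ge4).
\]
Given $x_{k-1}$, define $M_k$ by \eqref{weights}. For $k=(n,s)$, let $v_k$ be the sum of $e_k$ and of those of the following terms that apply:
\begin{align*}
&a_{n,s}+h^-_{n,s}&&\text{if }s\le2,\\
&\kappa_k^{-1/2}\big(a_{n-1,s-1}-h^-_{n-1,s-1}\big)&&\text{if }n\ge2\text{ and }s\ge1,\\
&h^+_{m,0}+h^+_{m,1}+h^+_{m,2}&&\text{if }k=D(m).
\end{align*}
Here $\kappa_k\ge1$ is the mean of the two entries of $M_k^{-1}$ on the cell $(n-1,s-1)$. The $v_k$ are mutually orthogonal, and $\norm{v_k}^2\le8$.

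Let $\xd=\sum_kc_ke_k$, so that $\ip{v_k}{\xd}=c_k$. Put $c_{n,3}=2^{22-n}$. The other coefficients $c_k\in(0,2^{-k}]$ are chosen below. For the moment fix any sequence with $0<\rho_k\le\rho_{k-1}/2$. Define
\[
z_k=M_k^{-1}v_k,\qquad T_{ij}=\ip{v_i}{z_j},\qquad y^{(k)}=T_k^{-1}(c_1,\dots,c_k)^T,
\]
and define $x_k$ by \eqref{rec} with $P_k\xd=Z_ky^{(k)}$. Coefficient vectors are padded with zeros.

We prove by induction that $z_k=v_k$ if $n=1$ or $s=0$, and that otherwise
\begin{equation}\label{zk}
z_k=v_k-\kappa_k^{-1/2}\big((\kappa_k-1)h^-_{n-1,s-1}+\kappa_k'h^+_{n-1,s-1}\big),\qquad\kappa_k'\ge0 .
\end{equation}

\emph{Consequences of the induction hypothesis.}
Suppose that the claim holds up to step $k$. Then $1\le T_{kk}\le8$. The only possible off-diagonal entries in column $k=(n,s)$ occur for $n\ge2$, $s\ge1$, and they are
\begin{equation}\label{Tent}
T_{(n-1,s-1),k}=-(\kappa_k^{1/2}-\kappa_k^{-1/2}),\qquad T_{D(n-1),k}=-\kappa_k'\kappa_k^{-1/2}.
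\end{equation}
So $T_k$ is upper triangular with nonpositive off-diagonal entries. Its inverse is nonnegative, and $0\le y^{(k-1)}\le y^{(k)}$ entrywise. By \eqref{rec},
\begin{equation}\label{ybar}
x_k=Z_k\bar y^{(k)},\qquad \tfrac34y^{(k)}\le\bar y^{(k)}\le y^{(k)} .
\end{equation}
Inductively, $x_{k-1}$, $z_k$ and $T_k^{-1}$ are bounded in terms of $c_1,\dots,c_{k-1}$, independently of the $\rho_j$. The difference $y^{(k)}-y^{(k-1)}$ is $c_k$ times the last column of $T_k^{-1}$. For $s\le2$ we can therefore choose $c_k$, independently of the $\rho_j$, so that all entries of this difference are at most $2^{-k}$.

Draw an edge $i\to j$ for each position $(i,j)$ listed in \eqref{Tent}. The coefficient $c_j$ contributes to $y_i$ only if $j=i$ or $j$ can be reached from $i$. From $(m,s)$ with $s\le2$, the edges lead to $(m+1,s+1)$ and, if $s=0$, to the steps $(m+4,s')$ with $s'\ge1$. The first reachable step with second index $3$ is thus $(m+3-s,3)$. Hence
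\begin{equation}\label{small}
y^{(k)}_{m,s}\le\sum_j2^{-j}\le1\qquad\text{if } s\le2\text{ and }k<(m+3-s,3).
\end{equation}

\emph{Induction step.}
Suppose that the claim holds before step $k=(n,s)$, and write $\bar y=\bar y^{(k-1)}$. We inspect $x_{k-1}$ on the support of $v_k$.
\begin{itemize}
\item On $e_k$ and $a_{n,s}$ it is zero. On $a_{n-1,s-1}$ it equals $\bar y_{n-1,s-1}$.
\item On the cell $(n,s)$ it is zero for $n\le3$, and it is $\bar y_{n-3,0}\,h^+_{n,s}$ for $n\ge4$.
\item If $k=D(m)$, then on the cell $(m,s')$ it is $\bar y_{m,s'}h^-_{m,s'}$ for $m\le3$, and it is zero for $m\ge4$.
\end{itemize}
By \eqref{small}, all these entries have modulus at most $1$, so the corresponding weights equal $1$. There remains the cell $(n-1,s-1)$, where $x_{k-1}$ equals
\[
\bar y_{D(n-1)}\,h^+_{n-1,s-1}+\bar y_{n-1,s-1}\,h^-_{n-1,s-1}.
\]
Both coefficients are nonnegative, so the first weight in this cell is at least the second. This proves \eqref{zk}, with $\kappa_k'$ equal to half their difference. By \eqref{ybar}, it also gives
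\begin{equation}\label{kappa}
\kappa_k\ge\bar y_{D(n-1)}/\sqrt2\ge\tfrac12\,y^{(k-1)}_{D(n-1)} .
\end{equation}

\emph{Growth.}
We claim that $y^{(4n)}_{D(n)}\ge2\cdot4^n$. For $n\le3$ this follows from $y^{(4n)}_{n,3}\ge c_{n,3}/8$. If the claim holds for $m$, then \eqref{Tent} and \eqref{kappa} give $|T_{(m,s-1),(m+1,s)}|\ge2^{m-1}$ for $s=1,2,3$. For $n\ge4$, back substitution along the path
\[
(n-3,0)\to(n-2,1)\to(n-1,2)\to(n,3)
\]
therefore yields
\[
y^{(4n)}_{D(n)}\ge8^{-4}\,2^{n-4}\,2^{n-3}\,2^{n-2}\,2^{22-n}=2\cdot4^n .
\]
By \eqref{ybar}, $\ip{x_k}{e_{D(n)}}=\bar y^{(k)}_{D(n)}\ge4^n$ for all $k\ge4n$.

\emph{The operator.}
The $c_k$ do not depend on the $\rho_j$, so we may now require $\rho_{k-1}\le2^{-k}c_k$ and apply Lemma \ref{LemReal}. The iterates for the resulting operator satisfy \eqref{rec}. They are thus the vectors $x_k$ constructed above, and the $M_k$ are the weights \eqref{weights} of this run.

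It remains to verify \eqref{star}. Given $z\in\cZ_\infty$, put $y_j=\ip{z}{e_j}$. Each coordinate lies in the support of finitely many $z_j$, so $z=\sum_jy_jz_j$ coordinatewise. The premise of \eqref{star} then reads $\sum_jT_{ij}y_j=\lambda c_i$ for all $i$. Every edge leads to a later step. It also increases the second index, unless it starts at $(1,3)$, $(2,3)$ or $(3,3)$. Hence only finitely many steps can be reached from a given one, and back substitution gives $y_i=\lambda\lim_ky_i^{(k)}$. This sequence is unbounded unless $\lambda=0$. So $\lambda=0$ and $z=0$.
\end{proof}

\subsection{Example 3: loss of convergence rates}
The condition on $M_{j+1}-M_j$ in Theorem \ref{ThmRate} cannot be omitted. Let $\xd=\sum_j2^{-j}e_j$, $v_1=\xd$, $v_k=e_k$ for $k\ge2$, and
\[
M_1=2v_1v_1^*+e_2e_2^*+\Pi,\qquad M_k=I\quad(k\ge2),
\]
where $\Pi$ is the orthogonal projection onto $\{e_1,\xd\}^\perp$. The operator $M_1$ is positive semidefinite, injective, and differs from $I$ by an operator of finite rank, so it is a preconditioner. We have $z_k=e_k$ for all $k$. The $v_k$ span a dense subspace, so Lemma \ref{LemReal} gives an injective $A$.

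For every $k$, the vector $M_k\xd\in\spn\{v_1,v_2\}$ lies in the range of $A^*$. Thus $\xd$ satisfies the source condition with $\mu=1$ for each of the two preconditioners. Nevertheless, for $e=0$ and $\delta=\rho_k/\tau$ the rule \eqref{DP} stops at step $k$, with an error of at least $2^{-k-1}$. The $\rho_k$ may decrease as fast as we like. One change of the preconditioner can therefore make the convergence as $\delta\to0$ arbitrarily slow.

\section{Conclusions}
For data independent preconditioners, finite $p$-variation guarantees that FaFLSQR and FCGLS are regularization methods exactly when $p<2$. In that range the flexible iteration is LSQR with a uniformly equivalent fixed preconditioner, and the result extends to continuous data dependence with a uniform variation bound. The usual sparsity weights do not give a regularization method on $\ell^2$, but the safeguarded weights \eqref{safe} do.

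The counterexamples describe the worst case and do not contradict the good performance reported in \cite{CG,MH}. We have not treated source conditions with $\mu>1$, rounding errors, or hybrid methods whose weights are computed from the regularized iterates.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{LemLocal}]
We use Young's inequality \cite{Young}, and recall its proof. Write $\var_p$ for the $p$-variation of a sequence in a normed space. Let $B\cdot\xi$ be a bilinear map with $\norm{B\cdot\xi}\le\norm B\norm\xi$. Then
\begin{equation}\label{young}
\Big\lVert\sum_{j=1}^mB_j\cdot(\xi_j-\xi_{j+1})-B_1\cdot(\xi_1-\xi_{m+1})\Big\rVert\le\zeta_p\var_p(B)\var_2(\xi).
\end{equation}
Indeed, to a partition $1=j_0<\dots<j_{l+1}=m+1$ assign the sum $\sum_{i=0}^lB_{j_i}\cdot(\xi_{j_i}-\xi_{j_{i+1}})$. Removing the interior point $j_i$ changes it by $(B_{j_i}-B_{j_{i-1}})\cdot(\xi_{j_i}-\xi_{j_{i+1}})$. By the inequality of arithmetic and geometric means, for some $i$ this change has norm at most $l^{-1/p-1/2}\var_p(B)\var_2(\xi)$. Removing the points one at a time proves \eqref{young}.

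Renumber so that $J=\{1,\dots,m\}$, change variables so that $M=I$, and write $V=V_J$, $Z=Z_J$, $B_j=M_j^{-1}$. Then
\[
\norm{B_i-B_j}\le\exp(2\varepsilon_p)\,d(M_i,M_j)\le2\,d(M_i,M_j),
\]
so $\zeta_p\var_p(B)\le1/20$. For a unit vector $y$ put $\xi_j=\sum_{i=j}^my_iv_i$ and $\xi_{m+1}=0$. Then $\norm{\xi_j}\le\norm V$ and $\var_2(\xi)\le\norm V$. Inequality \eqref{young} gives
\[
\norm{Z-V}\le\norm V/20 .
\]

Next apply \eqref{young} to the operators $\Xi_j=\xi_j\xi_j^*$, with the trace norm and the map $B\cdot\Xi=\operatorname{tr}(B\Xi)$. We have $\var_2(\Xi)\le2\norm V^2$. By \eqref{orth},
\[
B_j\cdot(\Xi_j-\Xi_{j+1})=y_j^2\ip{z_j}{v_j}+2y_j\ip{z_j}{\xi_{j+1}}=y_j^2 .
\]
Hence $|1-\norm{Vy}^2|\le\norm V^2/10$ for every unit vector $y$. It follows that $\norm V^2\le10/9$ and $\norm{V^*V-I}\le1/9$. Therefore $\norm{V^*Z-I}\le1/9+1/18=1/6$, and the other bounds follow as well.
\end{proof}

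\begin{proof}[Proof of Lemma \ref{LemReal}]
Put $\alpha_k=(\rho_{k-1}^2-\rho_k^2)^{1/2}$ and $g_k=\rho_{k-1}^2v_k/c_k$. Define $A_0:X\to\ell^2$ by
\[
(A_0x)_k=\ip{g_k-g_{k+1}}{x}/\alpha_k .
\]
Since $\norm{g_k}\le3\cdot2^{-k}\rho_{k-1}$ and $\alpha_k\ge\rho_{k-1}/2$, the $k$th row has norm $O(2^{-k})$. So $A_0$ is compact. Since $g_k\to0$, its kernel is $\{v_1,v_2,\dots\}^\perp$.

We have $A_0\xd=(\alpha_1,\alpha_2,\dots)$. The $k$th entry of $A_0z_i$ is zero for $k>i$ and nonzero for $k=i$. Thus $A_0\cZ_k$ is the span of the first $k$ coordinate vectors, and the least squares residual over $\cZ_k$ is
\[
r_k=(0,\dots,0,\alpha_{k+1},\alpha_{k+2},\dots),\qquad \norm{r_k}=\rho_k,\qquad A_0^*r_k=g_{k+1}.
\]
By induction, Algorithm \ref{Alg} produces multiples of $v_k$ and $z_k$. By \eqref{filter}, the two sides of \eqref{rec} are vectors in $\cZ_k$ with the same inner products with $v_1,\dots,v_k$. They are therefore equal.

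Let $A_1:X\to\ell^2$ be a compact operator with kernel $\cZ_\infty+\R\xd$, and define
\[
Ax=(A_0x,A_1x,0)\in\ell^2\oplus\ell^2\oplus\R\cong\ell^2 .
\]
This does not change the run, which proves (1) and (2). Noise in the last component is orthogonal to the range of $A$, which proves (3). Finally, with or without this noise, \eqref{res} gives
\[
A^*(\R b+A\cZ_{k-1})=\spn\{v_1,\dots,v_k\}.
\]
If the $v_k$ are mutually orthogonal, FLSQR therefore selects a multiple of $v_k$ in every step. This proves (4).
\end{proof}

\end{document}
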